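\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cleveref}

\def \R {\mathbb{R}}
\def \Spd {\mathrm{SPD}}
\def \AI {\mathrm{AI}}
\def \St {\mathrm{St}}
\def \diag {\mathrm{diag}}
\def \calC {\mathcal{C}}
\def \calX {\mathcal{X}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Impossibility of Johnson--Lindenstrauss dimension reduction for
positive-definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks whether $N$ positive-definite matrices can be replaced by
matrices of size polylogarithmic in $N$, while their pairwise distances are
kept up to a constant factor $D$. We show that, for the affine-invariant
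distance, the answer is negative for every $D$: some datasets require size
$N^{\Omega(1/D^2)}$, whatever the reduction map. For the Stein distance, we
obtain the bound $N^{\Omega(1/D^4)}$. The proofs apply Poincar\'e's separation
theorem to pairs of matrices. It limits the number of distance patterns that
small matrices can express, and it certifies that suitable congruences of
large diagonal matrices express many more. We then deduce that Euclidean
features, in any dimension, distort the affine-invariant distances of some
datasets by a factor $\Omega(\sqrt{\log N/\log\log N})$.
\end{abstract}

\begin{IEEEkeywords}
Dimension reduction, Symmetric positive-definite matrices, Metric embeddings,
Eigenvalue interlacing.
\end{IEEEkeywords}

\section{Introduction}

Many learning methods represent a signal or an image by a covariance matrix,
and compare the resulting symmetric positive-definite (SPD) matrices through a
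distance that is invariant under congruence. The two usual choices are the
affine-invariant Riemannian distance \cite{pennec}, used for instance in
brain-computer interfaces \cite{barachant}, and the square root of the Stein
divergence \cite{sra}. Both require a matrix factorization for each pair of
points, which makes it attractive to reduce the size of the matrices first.

Several reduction methods were proposed for this purpose. Some learn a map
$X \mapsto WXW^\top$ with a rectangular weight matrix $W$
\cite{harandi,horev}, and SPDNet alternates such maps with nonlinear matrix
functions \cite{spdnet}. Others apply random projections after a kernel
embedding \cite{alavi}. The model for a guarantee is the
Johnson--Lindenstrauss (JL) lemma \cite{jl}: any $N$ points of a Hilbert space
embed in dimension $O(\epsilon^{-2}\log N)$ with distortion $1+\epsilon$.

The question of which other spaces have this property goes back to \cite{jl}.
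The answer is negative for $\ell_\infty$ \cite{matousek}, for $\ell_1$, where
distortion $D$ requires dimension $N^{\Omega(1/D^2)}$ \cite{brinkman}, for the
nuclear norm \cite{nps}, and for $\ell_p$ with $p>2$ \cite{naorren}. Much less
is known when the target is not a normed space; see \cite[Rem.~3]{naor}. The
closest result to our setting is positive: Benjamini and Makarychev proved a
JL lemma for real hyperbolic spaces \cite{benjamini}; see also \cite{deng}.
Like these, the SPD manifolds are symmetric spaces of nonpositive curvature.
To our knowledge, neither a JL lemma nor a superlogarithmic lower bound was
known for them. Two usual sources of hard examples are unavailable.
Equilateral sets of any cardinality embed almost isometrically, up to scale,
in the hyperbolic plane \cite{benjamini}, hence in the $2\times2$ SPD
matrices. Expanders, on the other hand, do not embed with bounded distortion
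in SPD manifolds of any size; see the discussion in \cite[Sec.~1]{emn}.

Oswald and Massart \cite{oswald} used
Poincar\'e's separation theorem to bound the expressivity of congruence-like
layers: a compression can only move a spectrum in a controlled way. We apply
the same theorem to the pencil $aY-Z$ formed by two features $Y$ and $Z$. Its
successive compressions determine the distance between $Y$ and $Z$, up to a
prescribed accuracy, through a short list of signs. This bounds the
expressivity of small features, regardless of how they were computed. The
comparison of a number of sign patterns with the number of subgraphs of a
graph is due to Matou\v{s}ek \cite{matousek}, who used it for arbitrary metric
spaces and normed targets. Here, the main difficulty is to encode all these
subgraphs by SPD matrices. \\

\noindent \textbf{Contributions:}
This paper proves that the JL lemma fails on SPD matrices, at every constant
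distortion. In \Cref{sec:count}, we bound the number of graphs that can be
encoded by distances between $k\times k$ matrices. In \Cref{sec:small}, we
deduce that some datasets of $N$ matrices of size $2N$ require
$k=\Omega(\sqrt{N/\log N})$ for any fixed affine-invariant distortion below
$\sqrt2$. \Cref{sec:large} contains our main result, \Cref{thm:main}: any
fixed distortion $D$ requires $k=N^{\Omega(1/D^2)}$ for the affine-invariant
distance, and $k=N^{\Omega(1/D^4)}$ for the Stein distance. In
\Cref{sec:other}, we consider features compared through other distances.

\noindent \textbf{Notations:}
We write $\Spd(n)$ for the set of $n\times n$ SPD matrices, and $\St(n,p)$ for
the set of $n\times p$ matrices with orthonormal columns. The Euclidean and
operator norms are both written $\|\cdot\|$, and $\|\cdot\|_F$ is the
Frobenius norm. The number of negative eigenvalues of a symmetric matrix $S$
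is $\nu(S)$. Graphs are simple and undirected, and paths have distinct
vertices. Logarithms without a base are natural.

\section{Problem formulation} \label{sec:prob}

Let $A,B\in\Spd(n)$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of
$B^{-1}A$. The affine-invariant distance $\delta_\AI$ and the Stein distance
$\delta_{\mathrm S}$ are both of the form
\begin{equation} \label{eq:dist}
  \delta(A,B)^2=\sum_{i=1}^n\psi(\lambda_i),
\end{equation}
with, respectively,
\[
  \psi_\AI(\lambda)=(\log\lambda)^2, \qquad
  \psi_{\mathrm S}(\lambda)=\log\cosh\left(\tfrac12\log\lambda\right).
\]
Both are metrics; see \cite{pennec} and \cite{sra}. By \eqref{eq:dist},
\begin{equation} \label{eq:invar}
  \delta(WAW^\top,WBW^\top)=\delta(A,B)
\end{equation}
for every invertible $W$. In both cases, $\psi(1/\lambda)=\psi(\lambda)$, and
$\psi$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Unless
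specified otherwise, $\delta$ stands for either distance.

\begin{definition}
Let $\calX\subset\Spd(d)$ and $D\geq1$. A map $\phi:\calX\to\Spd(k)$ has
\emph{distortion at most $D$} if there is a $\rho>0$ such that, for all
$X,X'\in\calX$,
\begin{equation} \label{eq:distortion}
  \rho\,\delta(X,X')\leq\delta(\phi(X),\phi(X'))\leq D\rho\,\delta(X,X').
\end{equation}
We write $\kappa_\delta(N,D)$ for the smallest $k$ such that, for every $d$,
every $\calX\subset\Spd(d)$ with $|\calX|\leq N$ admits such a
map.\footnote{We set $\kappa_\delta(N,D)=\infty$ if there is no such $k$. Note
that $A\mapsto\diag(A,1)$ embeds $\Spd(k)$ isometrically in $\Spd(k+1)$.}
\end{definition}

The map $\phi$ and the scale $\rho$ are arbitrary, and may depend on the
dataset. In particular, $\phi$ may be a neural network of any depth, with any
weights, activation functions and intermediate widths. Our goal is to decide
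whether $\kappa_\delta(N,D)$ is polylogarithmic in $N$ for some constant $D$.

\section{Expressivity of small positive-definite features} \label{sec:count}

In this section, we show that matrices of small size can express only few
patterns of short and long distances.

\begin{definition}
Let $(V,E)$ be a graph and $\epsilon>0$. A subset $H\subseteq E$ is
\emph{$\epsilon$-realized in $\Spd(k)$} if there are matrices
$Y_v\in\Spd(k)$, $v\in V$, and a number $\tau>0$ such that
\begin{align*}
  \delta(Y_u,Y_v)^2&\leq\tau && \text{for } uv\in H,\\
  \delta(Y_u,Y_v)^2&\geq(1+\epsilon)\tau && \text{for } uv\in E\setminus H.
\end{align*}
\end{definition}

We rely on two classical results.

\begin{theorem}[Poincar\'e separation theorem, see \cite{bhatia}]
\label{thm:poincare}
Let $S\in\R^{n\times n}$ be symmetric and $Q\in\St(n,p)$. The eigenvalues
$\lambda_1\geq\dots\geq\lambda_n$ of $S$ and $\mu_1\geq\dots\geq\mu_p$ of
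$Q^\top SQ$ satisfy $\lambda_i\geq\mu_i\geq\lambda_{i+n-p}$ for all $i\leq p$.
\end{theorem}

\begin{theorem}[Warren \cite{warren}] \label{thm:warren}
Consider $r$ real polynomials of degree at most $\Delta$ in $p\leq r$
variables. At the points where none of them vanishes, their vector of signs
takes at most $(4e\Delta r/p)^p$ values.
\end{theorem}

The first one implies the following rule, due to Jacobi.

\begin{lemma} \label{lem:jacobi}
If the leading principal minors of a symmetric matrix $S$ are nonzero, then
their signs determine $\nu(S)$.
\end{lemma}
\begin{proof}
Let $S_i$ be the leading $i\times i$ block of $S$, and set $\nu(S_0)=0$. Since
$S_{i-1}$ is a compression of $S_i$, \Cref{thm:poincare} gives
$\nu(S_i)-\nu(S_{i-1})\in\{0,1\}$. The sign of $\det S_i$ is
$(-1)^{\nu(S_i)}$, which decides between these two values.
\end{proof}

\begin{proposition} \label{prop:count}
Let $0<\epsilon\leq1$, and let $(V,E)$ be a graph with $N\geq5/\epsilon$
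vertices. If every $H\subseteq E$ is $\epsilon$-realized in $\Spd(k)$, then
\[
  k^2\geq\frac{|E|}{10N\log_2N}.
\]
\end{proposition}
\begin{proof}
We may assume that $k\leq N$, as the claim is trivial otherwise. Let
$m=\lceil3k/\epsilon\rceil$, so that $m+1\leq5k/\epsilon\leq Nk$. Fix $H$,
together with matrices $Y_v$ and a number $\tau$ that realize it. For
$j=1,\dots,m+1$, choose $a_j>1$ such that
\begin{equation} \label{eq:thresholds}
  j<m\psi(a_j)/\tau<j+1,
\end{equation}
and such that all leading principal minors of the matrices
\begin{equation} \label{eq:pencils}
  a_jY_v-Y_u \quad\text{and}\quad a_jY_u-Y_v, \qquad uv\in E,
\end{equation}
are nonzero. This is possible since \eqref{eq:thresholds} defines a nonempty
open interval, and each minor is a polynomial in $a_j$ with positive leading
coefficient.

We first show that the signs of these minors determine $H$. By
\Cref{lem:jacobi}, they determine, for each $uv\in E$, the integer
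\[
  \nu_{uv}=\sum_{j=1}^{m+1}\big(\nu(a_jY_v-Y_u)+\nu(a_jY_u-Y_v)\big).
\]
Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $Y_v^{-1}Y_u$. By
Sylvester's law of inertia, the $j$-th term counts the indices $i$ with
$\lambda_i>a_j$ or $\lambda_i<1/a_j$. Therefore, $\nu_{uv}=\sum_ic_i$, where
$c_i$ is the number of $j\leq m+1$ with $\psi(a_j)<\psi(\lambda_i)$. By
\eqref{eq:thresholds},
\[
  \min\{m+1,\ m\psi(\lambda_i)/\tau-2\}\leq c_i\leq m\psi(\lambda_i)/\tau.
\]
If $uv\in H$, then $\nu_{uv}\leq m$. If $uv\in E\setminus H$, then either some
$c_i$ equals $m+1$, or $\nu_{uv}\geq(1+\epsilon)m-2k>m$. Thus,
$H=\{uv\in E:\nu_{uv}\leq m\}$.

We now view the minors of \eqref{eq:pencils} as polynomials in the $a_j$ and
in the entries of the $Y_v$. These polynomials do not depend on $H$, and have
degree at most $2k$. There are $2k(m+1)|E|\leq N^3k^2$ of them, in
$Nk(k+1)/2+m+1\leq2Nk^2$ variables. After adding constant polynomials and
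unused variables, \Cref{thm:warren} gives
\[
  2^{|E|}\leq(4ekN^2)^{2Nk^2}\leq N^{10Nk^2},
\]
where we used $k\leq N$ and $4e\leq N^2$.
\end{proof}

As a consequence, a lower bound on $\kappa_\delta(N,D)$ follows from any graph
of large average degree whose subgraphs can all be encoded by SPD matrices, of
any size, with a ratio between long and short distances that exceeds $D$ by a
fixed factor.

\section{Dimension reduction with small distortion} \label{sec:small}

For distortions below $\sqrt2$, the complete graph can be used, with rank-two
perturbations of the identity as data.

\begin{proposition} \label{prop:small}
Let $\delta=\delta_\AI$ and $1\leq D<\sqrt2$. For all sufficiently large $N$,
there is a set $\calX\subset\Spd(2N)$ of $N$ matrices such that any map
$\calX\to\Spd(k)$ of distortion at most $D$ satisfies
\[
  k^2\geq\frac{N-1}{20\log_2N}.
\]
\end{proposition}
\begin{proof}
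Let $H$ be a set of edges of the complete graph on $\{1,\dots,N\}$, and let
$e_1,\dots,e_{2N}$ be the canonical basis. Let $b_u$ be the unit vector in the
direction of
\[
  e_{N+u}+\sum_{v\neq u,\ uv\notin H}e_v.
\]
For $T\geq\log N$, define
$X_u=\exp\big(T(e_ue_u^\top-b_ub_u^\top)\big)$. Since $b_u\perp e_u$, this
matrix has the eigenvalue $e^T$ on $e_u$, the eigenvalue $e^{-T}$ on $b_u$,
and is the identity on their orthogonal complement.

If $uv\in H$, the planes $\mathrm{span}(e_u,e_v)$ and $\mathrm{span}(b_u,b_v)$
are orthogonal, and invariant under $X_u$ and $X_v$. Both matrices have
spectrum $\{1,e^T\}$ on the first plane, and $\{e^{-T},1\}$ on the second.
Hence $X_v^{-1}X_u$ has at most four eigenvalues different from $1$, all in
$[e^{-T},e^T]$, and
\[
  \delta_\AI(X_u,X_v)^2\leq4T^2.
\]
If $uv\notin H$, then
\[
  e_u^\top X_u^{1/2}X_v^{-1/2}b_v=e^Te_u^\top b_v\geq e^T/\sqrt N.
\]
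The largest eigenvalue of $X_v^{-1}X_u$, which is
$\|X_u^{1/2}X_v^{-1/2}\|^2$, is thus at least $e^{2T}/N$. Exchanging $u$ and
$v$ shows that the smallest one is at most $Ne^{-2T}$, so that
\[
  \delta_\AI(X_u,X_v)^2\geq2(2T-\log N)^2.
\]
Choose $\epsilon\in(0,1)$ with $(1+\epsilon)D^2<2$, let $N\geq5/\epsilon$, and
take $T$ so large that $2(2T-\log N)^2\geq(1+\epsilon)4D^2T^2$. If each of
these datasets has a map to $\Spd(k)$ satisfying \eqref{eq:distortion}, then
every $H$ is $\epsilon$-realized in $\Spd(k)$, with $\tau=4D^2\rho^2T^2$. The
claim follows from \Cref{prop:count}.
\end{proof}

In other words, the dimension $k(k+1)/2$ of the target manifold has to be
almost linear in the number of points.

\section{Dimension reduction with arbitrary distortion} \label{sec:large}

We now turn to an arbitrary distortion $D$. The complete graph is no longer
suitable, since by the triangle inequality a long edge cannot close a path
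made of a few short ones. We work instead on the hypercube
$V=\{-1,1\}^t$, with $N=2^t$, and associate to each $u\in V$ the cap
\[
  \calC_u=\{y\in V:\langle u,y\rangle>t/2\}.
\]
The construction has two ingredients. The first one is a graph, which we
obtain by Erd\H{o}s' method of deleting edges from a random graph
\cite{erdos}.

\begin{lemma} \label{lem:graph}
Let $0<q<1/2$, and assume that $K=e^{qt/100}\geq32$. There is a graph $(V,E)$
with $|E|\geq NK/16$ such that
\begin{itemize}
\item[(i)] adjacent vertices differ in at most $2qt$ coordinates;
\item[(ii)] for every $u\in V$, no cycle through $u$ lies inside $\calC_u$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P$ be the transition matrix on $V$ that flips each coordinate
independently with probability $q$. Then $P^j$ flips each coordinate
independently with probability $q_j=(1-(1-2q)^j)/2$. Let
$\ell=\lceil1/q\rceil$, so that $1\leq\ell q\leq2$. For $j\leq\ell$, the
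concavity of $x\mapsto1-e^{-2x}$ on $[0,2]$ gives
$q_j\geq(1-e^{-2jq})/2\geq jq/5$. Hence
\begin{equation} \label{eq:return}
  P^j(u,u)=(1-q_j)^t\leq e^{-jqt/5}=K^{-20j}.
\end{equation}
If $y$ has distribution $P^\ell(u,\cdot)$, then $\langle u,y\rangle$ is a sum
of $t$ independent signs, with expectation
$(1-2q)^\ell t\leq e^{-2}t\leq t/4$. By Hoeffding's inequality,
\begin{equation} \label{eq:escape}
  \sum_{y\in\calC_u}P^\ell(u,y)\leq e^{-t/32}\leq e^{-t/50}\leq K^{-\ell}.
\end{equation}

Join each pair $u\neq v$ independently with probability $KP(u,v)$, which is at
most $K(1-q)^t\leq1$. Call \emph{obstruction at $u$} a cycle through $u$ with
at most $\ell$ edges, or a path with exactly $\ell$ edges from $u$ to a vertex
of $\calC_u$. By \eqref{eq:return} and \eqref{eq:escape}, the expected number
of obstructions at $u$ is at most
\[
  \sum_{j=3}^\ell K^jP^j(u,u)+K^\ell\sum_{y\in\calC_u}P^\ell(u,y)\leq2.
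\]
By Markov's inequality, one step of $P$ flips at most $2qt$ coordinates with
probability at least $1/2$. It flips none with probability at most
$e^{-qt}\leq1/4$. The expected number of edges satisfying (i) is therefore at
least $NK/8$.

Delete one edge from each obstruction, and all edges that violate (i). For
some outcome, at least $NK/8-2N\geq NK/16$ edges remain. A cycle through $u$
inside $\calC_u$ is an obstruction if it has at most $\ell$ edges, and contains
one otherwise. This proves (ii).
\end{proof}

The second ingredient is a family of large matchings, one for each direction
$u\in V$. The idea of matching lattice points by translations in many
directions comes from the construction of Ruzsa--Szemer\'edi graphs in
\cite{fischer}. Let $\Omega=\{-1,1\}^{t\times t}$ and $n=|\Omega|$. We index
the rows and columns of $n\times n$ matrices by $\Omega$, and write
$s(\omega)\in\mathbb Z^t$ for the vector of row sums of $\omega\in\Omega$. For
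a uniformly distributed $\omega$, the coordinates of $s(\omega)$ are
independent, centered and of variance $t$, so that
\begin{equation} \label{eq:isotropy}
  \sum_{\omega\in\Omega}\langle s(\omega),x\rangle^2=nt\|x\|^2
  \qquad\forall x\in\R^t.
\end{equation}

\begin{lemma} \label{lem:matching}
For each $u\in V$, there is a matrix $M_u\in\{0,1\}^{n\times n}$ with at least
$n/16$ nonzero entries, at most one per row and per column, such that
\[
  (M_u)_{\omega,\omega'}=1 \quad\Longrightarrow\quad
  s(\omega)-s(\omega')=2u.
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the distribution of $s(\omega)$. For each $x\in\mathbb Z^t$, match
as many rows $\omega$ with $s(\omega)=x$ as possible to distinct columns
$\omega'$ with $s(\omega')=x-2u$. This gives $n\sigma$ nonzero entries, where
\[
  \sigma=\sum_x\min\{\mu(x),\mu(x-2u)\}.
\]
Let $\pi_j=2^{-t}\binom tj$, with $\pi_{-1}=\pi_{t+1}=0$, and let
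$\theta=\sum_j\sqrt{\pi_j\pi_{j-1}}$. Then
\begin{align*}
  2-2\theta&=\sum_{j=0}^{t+1}(\sqrt{\pi_j}-\sqrt{\pi_{j-1}})^2
   \leq\sum_{j=0}^{t+1}\frac{(\pi_j-\pi_{j-1})^2}{\pi_j+\pi_{j-1}}\\
  &=\sum_{j=0}^{t+1}2^{-t}\binom{t+1}{j}\frac{(t+1-2j)^2}{(t+1)^2}
   =\frac2{t+1}.
\end{align*}
Thus $\theta^t\geq(t/(t+1))^t\geq1/e$. Since $\mu$ is a product measure,
$\theta^t=\sum_x\sqrt{\mu(x)\mu(x-2u)}$. The Cauchy--Schwarz inequality gives
\[
  \theta^{2t}\leq\sigma\sum_x\max\{\mu(x),\mu(x-2u)\}\leq2\sigma,
\]
and so $\sigma\geq1/(2e^2)\geq1/16$.
\end{proof}

Our data will be congruences of diagonal matrices. For $T>0$ and $y\in V$, let
$\Lambda_y$ be the $n\times n$ diagonal matrix with entries
$e^{T\langle s(\omega),y\rangle}$. \Cref{lem:matching} implies that
\begin{equation} \label{eq:conj}
  \Lambda_yM_u\Lambda_y^{-1}=e^{2T\langle u,y\rangle}M_u.
\end{equation}
For $A\in\R^{n\times n}$, we define
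\begin{gather*}
  U(A)=\begin{pmatrix}I&A\\0&I\end{pmatrix},\\
  X(y,A)=U(A)^\top\diag(\Lambda_y^2,\Lambda_y^2)\,U(A)\in\Spd(2n).
\end{gather*}
Since $U(A)U(A')^{-1}=U(A-A')$, the invariance \eqref{eq:invar} gives
\begin{align}
  \delta(X(y,A),X(z,A))&=\delta(X(y,0),X(z,0)), \label{eq:move}\\
  \delta(X(y,A),X(y,A'))&=\delta(U(C)^\top U(C),I), \label{eq:shear}
\end{align}
where $C=\Lambda_y(A-A')\Lambda_y^{-1}$. In view of \eqref{eq:conj}, adding
$e^{-Tt}M_u$ to $A$ moves $X(y,A)$ by a distance that stays bounded in $T$ if
$y\notin\calC_u$, and by a large distance if $y=u$. The next result uses this
to encode any subgraph.

\begin{proposition} \label{prop:encode}
Let $(V,E)$ be the graph of \Cref{lem:graph}, and let $T\geq\log(2N)$. Define
\[
  \alpha^2=\begin{cases}
    64\,q\,nt^2T^2 & \text{if } \delta=\delta_\AI,\\
    6\sqrt q\,ntT & \text{if } \delta=\delta_{\mathrm S},
  \end{cases}
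\]
\[
  \beta^2=\frac n{16}\,\psi(e^{2Tt}/4), \qquad
  \gamma^2=2n\,\psi\big((N+1)^2\big),
\]
with $\alpha,\beta,\gamma>0$. For every $H\subseteq E$, there are matrices
$X_y\in\Spd(2n)$, $y\in V$, such that
\begin{align}
  \delta(X_y,X_z)&\leq\alpha+2\gamma && \text{for } yz\in H,
    \label{eq:short}\\
  \delta(X_y,X_z)&\geq\beta-\alpha && \text{for } yz\in E\setminus H.
    \label{eq:long}
\end{align}
\end{proposition}
\begin{proof}
For $u\in V$, consider the subgraph of $(V,H)$ induced on $\calC_u$, and let
$\chi_u:V\to\{0,1\}$ be the indicator of the connected component of $u$ in
this subgraph. We set
\[
  A_y=e^{-Tt}\sum_{u\in V}\chi_u(y)M_u, \qquad X_y=X(y,A_y).
\]

We first check that, for all $yz\in E$ and all $A\in\R^{n\times n}$,
\begin{equation} \label{eq:flat}
  \delta(X(y,A),X(z,A))\leq\alpha.
\end{equation}
Let $h_\omega=\langle s(\omega),y-z\rangle$. By (i), $\|y-z\|^2\leq8qt$, so
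\eqref{eq:isotropy} gives $\sum_\omega h_\omega^2\leq8qnt^2$. By
\eqref{eq:move}, the square of the distance in \eqref{eq:flat} is
$2\sum_\omega\psi(e^{2Th_\omega})$. For $\delta_\AI$, this equals
$8T^2\sum_\omega h_\omega^2\leq\alpha^2$. For $\delta_{\mathrm S}$, the bound
$\log\cosh x\leq|x|$ and the Cauchy--Schwarz inequality show that it is at
most $2T\sum_\omega|h_\omega|\leq2\sqrt{8q}\,ntT\leq\alpha^2$.

We next prove \eqref{eq:short}. Let $yz\in H$, and define
\[
  B=e^{-Tt}\Big(\sum_{u:\,y\in\calC_u}\chi_u(y)M_u
     +\sum_{u:\,y\notin\calC_u}\chi_u(z)M_u\Big).
\]
The difference $A_y-B$ only involves indices $u$ with $y\notin\calC_u$. If $y$
and $z$ both lie in $\calC_u$, then $\chi_u(y)=\chi_u(z)$, because $yz\in H$.
Hence $A_z-B$ only involves indices $u$ with $z\notin\calC_u$. By
\eqref{eq:conj}, each of the two matrices
\[
  C=\Lambda_y(A_y-B)\Lambda_y^{-1}, \qquad
  C=\Lambda_z(A_z-B)\Lambda_z^{-1}
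\]
is a linear combination of the $M_u$ with coefficients in $[-1,1]$, so that
$\|C\|\leq N$. Since $U(C)^{-1}=U(-C)$, the singular values of $U(C)$ lie in
$[1/(N+1),N+1]$. It follows from \eqref{eq:shear} that
\[
  \delta(X_y,X(y,B))\leq\gamma, \qquad \delta(X_z,X(z,B))\leq\gamma.
\]
Together with \eqref{eq:flat} for $A=B$ and the triangle inequality, this
gives \eqref{eq:short}.

Finally, let $yz\in E\setminus H$. Then $\chi_y(y)=1$ and $\chi_y(z)=0$.
Indeed, a path of $H$ from $y$ to $z$ inside $\calC_y$ would form, with the
edge $yz$, a cycle forbidden by (ii). Since $\langle u,y\rangle\leq t-2$ for
$u\neq y$, \eqref{eq:conj} gives
\[
  C=\Lambda_y(A_y-A_z)\Lambda_y^{-1}=e^{Tt}(M_y+R),
\]
with $\|R\|\leq Ne^{-4T}\leq1/2$. The matrix $M_y$ has $p\geq n/16$ nonzero
columns. If $x\in\R^n$ is supported on their indices, then $\|M_yx\|=\|x\|$,
and
\[
  \left\|U(C)\begin{pmatrix}0\\x\end{pmatrix}\right\|\geq\|Cx\|
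  \geq\tfrac12e^{Tt}\|x\|.
\]
Let the columns of $Q\in\St(2n,p)$ span the space of these vectors $(0,x)$.
All eigenvalues of $Q^\top U(C)^\top U(C)Q$ are then at least $e^{2Tt}/4>1$.
By \Cref{thm:poincare}, so are the $p$ largest eigenvalues of
$U(C)^\top U(C)$. Therefore, \eqref{eq:shear} gives
$\delta(X_y,X(y,A_z))\geq\beta$. As $\delta(X(y,A_z),X_z)\leq\alpha$ by
\eqref{eq:flat}, the triangle inequality yields \eqref{eq:long}.
\end{proof}

Combining this encoding with \Cref{prop:count} gives our main result.

\begin{theorem} \label{thm:main}
There is an absolute constant $c>0$ such that, for all $N\geq4$ and $D\geq1$,
\[
  \kappa_{\delta_\AI}(N,D)\geq\frac{N^{c/D^2}}{13\sqrt{\log_2N}}, \quad
  \kappa_{\delta_{\mathrm S}}(N,D)\geq\frac{N^{c/D^4}}{13\sqrt{\log_2N}}.
\]
\end{theorem}
\begin{proof}
We may assume that $k=\kappa_\delta(N,D)$ is finite. Let
$t=\lfloor\log_2N\rfloor$, and note that $t\geq\log N$ since $N\geq4$. Choose
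\[
  q=\begin{cases}
    (48D)^{-2} & \text{if } \delta=\delta_\AI,\\
    (864D^2)^{-2} & \text{if } \delta=\delta_{\mathrm S},
  \end{cases}
\]
and let $K=e^{qt/100}\geq N^{q/100}$. It suffices to prove that
\begin{equation} \label{eq:goal}
  k^2\geq\frac K{160\,t},
\end{equation}
which gives the claim with $c=10^{-9}$. If $K<32$, then \eqref{eq:goal} is
trivial. Otherwise, we apply \Cref{lem:graph} and \Cref{prop:encode} to the
hypercube with $2^t\leq N$ vertices, and note that $2^t\geq5$.

Let $T\to\infty$, the other parameters being fixed. Then $\alpha\to\infty$,
while $\gamma$ is constant. Moreover, $\beta^2/\alpha^2$ tends to $1/(256q)$
for $\delta_\AI$, and to $1/(96\sqrt q)$ for $\delta_{\mathrm S}$. Both limits
equal $9D^2$, so that
\[
  \frac{\beta-\alpha}{\alpha+2\gamma}\longrightarrow3D-1\geq2D.
\]
Fix $T$ such that $\beta-\alpha\geq\sqrt2D(\alpha+2\gamma)$. For each
$H\subseteq E$, the dataset $\{X_y\}$ has at most $N$ elements, and thus
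admits a map $\phi$ to $\Spd(k)$ satisfying \eqref{eq:distortion}. By
\eqref{eq:short} and \eqref{eq:long}, the matrices $\phi(X_y)$ realize $H$
with $\epsilon=1$ and $\tau=D^2\rho^2(\alpha+2\gamma)^2$. Since
$|E|\geq2^tK/16$, \Cref{prop:count} gives \eqref{eq:goal}.
\end{proof}

For every fixed $D$, the size of the features must therefore grow as a power
of $N$. For the affine-invariant distance, the exponent depends on $D$ as in
the lower bound for $\ell_1$ in \cite{brinkman}.

\begin{remark}
These are worst-case bounds. The datasets of \Cref{prop:encode} consist of
ill-conditioned matrices, whose size $2n=2^{t^2+1}$ is quasi-polynomial in
$N$. We did not optimize $c$, and we do not prove matching upper bounds.
\end{remark}

\section{Role of the distance between features} \label{sec:other}

Features are often compared through other distances than those of
\Cref{sec:prob}. We consider here the Euclidean, log-Euclidean \cite{arsigny}
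and Bures--Wasserstein \cite{bjl} distances,
\begin{align*}
  \delta_{\mathrm E}(A,B)&=\|A-B\|_F,\\
  \delta_{\mathrm{LE}}(A,B)&=\|\log A-\log B\|_F,\\
  \delta_{\mathrm{BW}}(A,B)&=\min_{O^\top O=I}\|A^{1/2}-OB^{1/2}\|_F.
\end{align*}
The distortion of a map between any two metric spaces is defined as in
\eqref{eq:distortion}.

\paragraph{Reduction within each of these geometries}
The first two distances embed isometrically in a Euclidean space. The third
one embeds with distortion at most $\sqrt2$, since the Araki--Yamagami
inequality \cite{araki} gives
\begin{equation} \label{eq:araki}
  \delta_{\mathrm{BW}}(A,B)\leq\|A^{1/2}-B^{1/2}\|_F
  \leq\sqrt2\,\delta_{\mathrm{BW}}(A,B).
\end{equation}
Conversely, a finite subset of $\R^k$ can be translated into the positive
orthant. It then embeds isometrically in $\Spd(k)$ for these three distances,
through $x\mapsto\diag(x_i)$, $\diag(e^{x_i})$ and $\diag(x_i^2)$,
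respectively. The JL lemma thus directly gives the upper bounds of
\Cref{tab:summary}, which we include for comparison with \Cref{thm:main}.

\paragraph{Approximation of the affine-invariant geometry}
One might try to avoid \Cref{thm:main} by first mapping the data to one of
these geometries, to a tangent space, or to the feature space of a kernel. The
theorem gives a lower bound on the distortion of such a step.

\begin{corollary} \label{cor:hilbert}
There is an absolute constant $c'>0$ with the following property. For all
sufficiently large $N$, there is a set $\calX$ of at most $N$ SPD matrices
such that every map from $(\calX,\delta_\AI)$ to a Hilbert space has
distortion at least
\[
  c'\sqrt{\frac{\log N}{\log\log N}}.
\]
The same holds, with $c'/\sqrt2$ in place of $c'$, for maps to SPD matrices of
any size endowed with $\delta_{\mathrm E}$, $\delta_{\mathrm{LE}}$ or
$\delta_{\mathrm{BW}}$.
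\end{corollary}
\begin{proof}
Assume that every such set embeds in a Hilbert space with distortion at most
$D$. By the JL lemma, it embeds in $\R^k$ with distortion at most $2D$, where
$k=O(\log N)$. The map $x\mapsto\diag(e^{x_i})$ is an isometric embedding of
$\R^k$ in $(\Spd(k),\delta_\AI)$, so that
$\kappa_{\delta_\AI}(N,2D)=O(\log N)$. By \Cref{thm:main},
$N^{c/(4D^2)}=O((\log N)^{3/2})$, and taking logarithms gives the first claim.
The second one follows from the definitions and from \eqref{eq:araki}.
\end{proof}

For comparison, the classical examples given by binary trees yield a lower
bound of order $\sqrt{\log\log N}$ \cite{bourgain86}, and every metric space
with $N$ points embeds in a Hilbert space with distortion $O(\log N)$
\cite{bourgain85}.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
\hline
\textbf{Distance} & \textbf{Fixed distortion} & $\kappa_\delta(N,D)$\\
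\hline
E, LE & $D>1$ & $O(\log N)$\\
BW & $D>\sqrt2$ & $O(\log N)$\\
AI & $D<\sqrt2$ & $\Omega(\sqrt{N/\log N})$\\
AI & any $D$ & at least $N^{\Omega(1/D^2)}$\\
Stein & any $D$ & at least $N^{\Omega(1/D^4)}$\\
\hline
\end{tabular}
\vspace{3pt}
\caption{Size of the features needed for $N$ matrices, as $N\to\infty$.}
\label{tab:summary}
\end{table}

\section{Conclusion}

We studied distance-preserving dimension reduction for SPD matrices. We showed
that, for the affine-invariant and Stein distances, no map can reduce all
datasets to polylogarithmic size with constant distortion. The JL lemma for
hyperbolic spaces therefore does not extend to the SPD manifolds. We also
showed that Euclidean features can distort affine-invariant distances by a
factor of order nearly $\sqrt{\log N}$. It remains to find upper bounds on
$\kappa_\delta(N,D)$ for constant $D$, and to close the gap between
\Cref{cor:hilbert} and the general bound $O(\log N)$.

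\end{document}
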